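# Sharp Policy-Improvement Bounds for the $N$-Step Forward Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

The $N$-step forward trace of Yoon et al. (2026) connects the PPO surrogate to the exact policy-improvement objective. Consider responses of length $T$, token ratios within $\epsilon$ of one, and token-level total variation at most $\delta$. Their guarantee has a bias term of order $(T-N)^2\delta^2$ and a sampling term that grows like $(1+\epsilon)^N$. We improve both terms under the same assumptions and prove matching lower bounds. A single three-token instance is the exact worst case for the bias and the variance at every $N$. The bias is at most $8(T-N)\epsilon\delta$, and for $\epsilon\le1$ we determine it up to universal constants for all $T,N,\delta$. It is not monotone: an intermediate horizon can be worse than both endpoints by an unbounded factor. We also determine the worst-case finite-sample error up to universal constants. It is the sum of the bias and a sampling term that does not depend on $N$. Consequently, no trace horizon gives a worst-case penalty that beats a clipped full trace by more than a constant factor.

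## 1 Introduction

In reinforcement learning with verifiable rewards (RLVR), responses sampled from a rollout policy $\mu$ are used to assess a new policy $\pi$. Let $\rho_t$ be the likelihood ratio of token $t$. The change in expected reward is

$$
\mathcal J(\pi)-\mathcal J(\mu)=\mathbb E_\mu\Big[R(y)\sum_{t=1}^T(\rho_t-1)\prod_{j=t+1}^T\rho_j\Big].
$$

PPO-style objectives [15] drop the last product. Yoon et al. [18] keep its first $N-1$ factors. Their main theorem bounds the resulting error by a bias term that falls with $N$ and a sampling term that rises with $N$, which suggests choosing an intermediate horizon.

Both terms are obtained by taking absolute values token by token, so neither uses any cancellation between tokens. This has two costs. First, when $\delta=\epsilon/2$ and $N\le T/2$, the bias term exceeds the range of the reward unless $\epsilon=O(1/T)$. Second, an upper bound alone cannot show whether the trade-off belongs to the objective or to the analysis.

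We resolve both issues. The surrogate and its remainder are affine in each token ratio separately, which reduces all history-dependent policies to one pair with independent tokens. The main remaining work is to estimate, from both sides, the $L^1$ norm of a sum of overlapping products of independent ratios.

Our contributions are as follows.

- **A tighter guarantee under the same assumptions (Theorem 1).** The bias becomes $O((T-N)\epsilon\delta)$. For small $N$, the leading sampling coefficient falls from order $T\epsilon$ to order $\sqrt{T\epsilon\delta}$. The bias term now stays informative up to $\epsilon\asymp T^{-1/2}$.
- **The worst-case bias at every horizon (Theorem 2).** We give its exact value as an expectation and, for $\epsilon\le1$, its order in every regime. For large $T\epsilon\delta$, it grows from order $\sqrt{T\epsilon\delta}$ at $N=1$ to order $T\epsilon\delta$ at $N=T/2$.
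- **The optimal finite-sample penalty (Theorem 3, Proposition 3).** We prove a bias lower bound for every objective built from windows of $N$ tokens, and a sampling lower bound for every estimator. Clipping once per response attains their sum whenever the bias is informative.

## 2 Preliminaries

Fix a prompt. A response is $y=(y_1,\dots,y_T)$, its state at time $t$ is $s_t=y_{<t}$, and $\mathcal J(\pi)=\mathbb E_\pi[R(y)]$. An *admissible instance* consists of a finite vocabulary, policies $\mu,\pi$, and a reward $R$ such that, for all $y,s,a$,

$$
|R(y)|\le\xi,\qquad |\pi(a|s)-\mu(a|s)|\le\epsilon\,\mu(a|s),\qquad D_{\rm TV}(\mu(\cdot|s),\pi(\cdot|s))\le\delta .
$$

Write $\rho_t=\pi(y_t|s_t)/\mu(y_t|s_t)$ and $x_t=\rho_t-1$. For a set $A$ of positions, let $W_A=\prod_{t\in A}\rho_t$ and $x_A=\prod_{t\in A}x_t$. Intervals are always intersected with $[1,T]$, and $W_k:=W_{[1,k]}$. Expectations are under $\mu$. The symbols $\lesssim$ and $\asymp$ hide universal positive constants.

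**The $N$-step surrogate.** For $1\le N\le T$, put $M=T-N$ and

$$
S_N=\sum_{t=1}^T x_tW_{[t+1,t+N-1]},\qquad 
\mathcal L^{(N)}=\mathbb E[RS_N],\qquad 
\widehat{\mathcal L}^{(N)}=\frac1G\sum_{i=1}^G R(y^{(i)})S_N(y^{(i)}).
$$

The responses $y^{(i)}$ are i.i.d. from $\mu$, and $\pi$ is fixed before they are drawn. The target is $\Delta:=\mathcal J(\pi)-\mathcal J(\mu)=\mathbb E[R(W_T-1)]$. Define

$$
V_N(w)=w\sum_{t=1}^T(1+w)^{\min\{N-1,T-t\}} .
$$

**Proposition 1 (Yoon et al. [18], main theorem).** *For every admissible instance, with probability at least $1-\alpha$,*

$$
\Delta\ge\widehat{\mathcal L}^{(N)}-2\xi M(M+1)\delta^2-\xi V_N(\epsilon)\sqrt{2\log(1/\alpha)/G}.
$$

**Forward and backward traces.** Expanding the products shows that $S_N$ is the sum of $x_A$ over nonempty sets with $\max A-\min A<N$. The forward trace groups these sets by their first element. Grouping them by their last element, and grouping the remaining sets by both endpoints, gives

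$$
S_N=\sum_{t=1}^Tx_tW_{[t-N+1,t-1]},\qquad D_N:=W_T-1-S_N=\sum_{t-s\ge N}x_sW_{[s+1,t-1]}x_t. \tag{1}
$$

In particular, $S_N$ is a sum of martingale differences, and $\Delta-\mathcal L^{(N)}=\mathbb E[RD_N]$.

**The reference pair.** Let $\bar\epsilon=\min\{\epsilon,1\}$, so that $x_t\in[-\bar\epsilon,\epsilon]$. At a state with total variation $\tau$, the events $x_t>0$ and $x_t<0$ have probabilities at least $\tau/\epsilon$ and $\tau/\bar\epsilon$. We may therefore assume throughout that $\delta>0$ and $\delta/\epsilon+\delta/\bar\epsilon\le1$.

The *reference pair* $(\mu_*,\pi_*)$ has three tokens and ignores the history. Under $\mu_*$, the $x_t$ are i.i.d. with

$$
x_t=\epsilon\ \text{ with probability }\delta/\epsilon,\qquad x_t=-\bar\epsilon\ \text{ with probability }\delta/\bar\epsilon,\qquad x_t=0\ \text{ otherwise}.
$$

This pair is admissible. We write $\mathbb E_*$ for its expectation and set

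$$
v:=\mathbb E_*x_t^2=\delta(\epsilon+\bar\epsilon)\le2\epsilon\delta,\qquad m:=Mv,\qquad b_N:=\mathbb E_*|D_N| .
$$

**Proposition 2 (Comparison).** *Let $\Phi:\mathbb R^T\to\mathbb R$ be convex in each coordinate separately. For every admissible instance,*

$$
\mathbb E\,\Phi(x_1,\dots,x_T)\le\mathbb E_*\Phi(x_1,\dots,x_T)\quad\text{and}\quad \mathbb E\,\Phi(x_1,\dots,x_T)\le\mathbb E\,\Phi(\epsilon\sigma_1,\dots,\epsilon\sigma_T),
$$

*where the $\sigma_t$ are independent uniform signs. This applies to every convex function of $S_N$, $D_N$ or $W_T$.*

The proof is a standard convex-order argument, given in Appendix B.1.

**A mixed norm.** For a random variable $X$ and a real number $n>0$, let

$$
\kappa(X;n)=\inf_{X=X'+X''}\Big\{\|X'\|_1+\frac{\|X''\|_2}{\sqrt n}\Big\},\qquad d(n):=\kappa(W_T-1;n).
$$

Unless stated otherwise, $\kappa$ is evaluated under the reference pair. Computing $\kappa(W_N;n)$ or $d(n)$ is a one-dimensional minimization over a trinomial law (Lemma B.1).

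## 3 Sharp Bounds for the $N$-Step Forward Trace

### 3.1 Theoretical Analysis

We first state the improved guarantee and then show that its terms are necessary. All proofs are in Appendix B. For $\alpha\in(0,1)$, let $\ell=\log(2/\alpha)$ and $q=\max\{2,\log(2G/\alpha)\}$.

**Theorem 1 ($N$-step policy improvement).** *For every admissible instance, with probability at least $1-\alpha$,*

$$
\Delta\ \ge\ \mathcal L^{(N)}-\xi b_N\ \ge\ \widehat{\mathcal L}^{(N)}-\xi b_N-\xi\sqrt{\frac{2V_N(v)\,\ell}{G}}-\xi\sqrt{V_N(q\epsilon^2)}\;\frac{\ell}{G}.
$$

*Moreover,*

$$
b_N\le\min\Big\{2M(M+1)\delta^2,\ \ 4m,\ \ v\sqrt{M(M+1)/2}\;e^{m}\Big\}. \tag{2}
$$

*In particular, $b_N\le8(T-N)\epsilon\delta$.*

**Comparison with Proposition 1.** The bias term is never larger, and it is smaller by a factor of order at least $M\delta/\epsilon$ once that quantity is large. The leading sampling coefficient changes from $V_N(\epsilon)$ to $\sqrt{V_N(v)}$. Exponential growth in $N$ now starts only at $N\approx1/(q\epsilon^2)$, compared with $N\approx1/\epsilon$ before. Both sampling terms are deterministic bounds on the same deviation, so one may always use the smaller.

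**Theorem 2 (Worst-case bias).** *The maximum of $\mathcal L^{(N)}-\Delta$ over admissible instances is exactly $\xi b_N$. The maximum variance of $\widehat{\mathcal L}^{(N)}$ is exactly $\xi^2V_N(v)/G$. If $\epsilon\le1$, then*

$$
b_N\asymp\begin{cases}\min\{M^2\delta^2,\ m\},& m\le1,\\[2pt] m\,\kappa(W_N;m),& m\ge1.\end{cases}
$$

*In the second case, $b_N\asymp\sqrt m$ if $Nv\le1$, and $b_N\asymp m$ if $Nv\ge8\log(2m)$.*

**A longer trace can increase the bias.** Let $\epsilon\le1$ and $Tv\to\infty$. Then

$$
b_1\asymp\sqrt{Tv},\qquad b_{\lfloor T/2\rfloor}\asymp Tv,\qquad b_T=0 .
$$

With short windows, the terms of $S_N$ cancel like the steps of a random walk. With long windows, the products concentrate on nearly disjoint sets of responses, and the cancellation is lost.

We now turn to the total error. Let $\xi\mathcal E_N$ be the supremum of $\mathbb E|\widehat{\mathcal L}^{(N)}-\Delta|$ over admissible instances. Let $P_N$ be the infimum of all $p\ge0$ such that

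$$
\mathbb P\big(\Delta\ge\widehat{\mathcal L}^{(N)}-\xi p\big)\ge1-\alpha\quad\text{for every admissible instance}.
$$

Thus $P_N$ is the best penalty that any theorem of the form of Proposition 1 can have. Put

$$
\beta=\min\{1,\ M^2\delta^2,\ M\epsilon\delta\}.
$$

An *estimator* is any function of $\mu$, $\pi$, the sampled responses and their rewards. Call it *$N$-local* if it is a sum of terms, each of which depends on $\pi$ only through its conditional distributions at $N$ consecutive positions. This class contains $\widehat{\mathcal L}^{(N)}$. It also contains the masked, clipped, group-centered NFPO objective of [18].

**Theorem 3 (Optimal penalty).** *Let $\alpha\le1/16$. The following hold for all $T,N,\epsilon,\delta,G$.*

1. *If $N<T$, every $N$-local estimator $F$ satisfies $\mathbb P(|F-\Delta|\ge\xi\beta/256)\ge1/4$ on some admissible instance.*
2. *If $0\le p<d(G/\ell)/4$, every estimator $F$ satisfies $\mathbb P(|F-\Delta|>\xi p)>2\alpha$ on some admissible instance.*
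3. *We have $\beta\asymp\min\{1,b_N\}$, and*
$$
\mathcal E_N\asymp b_N+d(G),\qquad\quad \max\Big\{\frac{\beta}{256},\frac{d(G/\ell)}4\Big\}\le P_N\le\frac{b_N+2d(G)}{\alpha}.
$$

Since $d$ is nonincreasing, $\min\{1,P_N\}$ equals $\min\{1,b_N+d(G)\}$ up to factors depending only on $\alpha$. For moderate updates, the dependence on $\alpha$ is also sharp.

**Corollary 1.** *Suppose $\alpha\le1/16$, $Tv\le1$, $Nq\epsilon^2\le1$ and $G\ge q\ell\epsilon/\delta$. Then Theorem 1 is optimal up to a universal constant, and*

$$
P_N\asymp\min\{(T-N)^2\delta^2,\ (T-N)\epsilon\delta\}+\sqrt{\frac{T\epsilon\delta\log(1/\alpha)}{G}} .
$$

**The role of the trace horizon.** The variance does increase with $N$, but the sampling term $d(G)$ in the total error does not involve $N$. Whatever a shorter trace saves in sampling error, it pays back in worst-case bias, up to constants. Indeed, the proof gives $\mathcal E_T\le2\mathcal E_N$ for every $N$. This does not conflict with the empirical gains in [18]. It shows that a large advantage for an intermediate horizon, measured in mean absolute error, requires assumptions beyond bounds on $R$, $\epsilon$ and $\delta$.

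### 3.2 Numerical Example

Take $\xi=1$, $T=4096$, $N=4$, $\epsilon=0.002$, $\delta=0.001$, $G=1024$ and $\alpha=0.05$. Evaluating the two bounds gives the following penalties.

| | Bias | Sampling | Total |
|---|---|---|---|
| Proposition 1 | 33.5 | 0.63 | 34.1 |
| Theorem 1 | 0.012 | 0.012 | 0.024 |

### 3.3 Practical Implementation

The factor $1/\alpha$ in Theorem 3 cannot be removed in general. Take $N=T$, $\epsilon=1$, $\delta=1/2$, $G=1$ and $R\equiv\xi$. The reference pair then has error $\xi(2^T-1)$ with probability $2^{-T}$. For $\alpha=2^{-T-1}$ this forces $P_T\ge1/(4\alpha)$, although $b_T=0$ and $d(G)\le2$.

One clipping operation per response removes this heavy tail. Let $[z]_u=\max\{-u,\min\{z,u\}\}$ and

$$
\widetilde{\mathcal L}^{(N)}=\frac1G\sum_{i=1}^GR(y^{(i)})\,\big[S_N(y^{(i)})\big]_u .
$$

**Proposition 3 (Clipped trace).** *There is a threshold $u>0$, depending only on $T,\epsilon,\delta,G,\alpha$, with the following property. For every $N$ and every admissible instance, with probability at least $1-\alpha$,*

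$$
|\widetilde{\mathcal L}^{(N)}-\Delta|\le\xi\big(2b_N+3d(G/\ell)\big).
$$

When $b_N\le1$, this matches the lower bound on $P_N$ up to a universal constant for every $\alpha\le1/16$. At $N=T$ the penalty is $3d(G/\ell)\le12\min_NP_N$, and by Theorem 3 it is order-optimal among all estimators.

## 4 Conclusion

We identified the exact worst-case bias and variance of the $N$-step forward trace, and its worst-case mean absolute error up to universal constants. The resulting guarantee covers much larger policy updates than the original one. As in [18], the target policy is fixed independently of the sample. Two questions about $S_N$ remain: the order of $b_N$ when both $\epsilon$ and $b_N$ exceed one, and the exact dependence of the unclipped penalty on $\alpha$ outside Corollary 1.

## Appendix A. Related Works

**Bounds for the local surrogate.** Several papers sharpen the bias bound at $N=1$. Qi et al. [14] give a bound linear in the summed token-level total variation. Li et al. [11] combine KL and total-variation estimates. Mao et al. [13] use budgets on prefix averages. These results need no ratio bound, and they can exploit nonuniform divergences.

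They are not sharp on the class studied here. On the reference pair with $\delta=\epsilon/2$ and $T^{-1}\ll\epsilon\ll T^{-1/2}$, they have orders $T\epsilon$, $T^{3/2}\epsilon^2$ and $T^2\epsilon^2$, respectively. Theorem 2 gives the true order $T\epsilon^2$, and it treats every $N$.

**Multi-step surrogates.** The objective and the question come from Yoon et al. [18]. Truncated products of past ratios appear in Deshmukh et al. [3] and Siboni [16]. Tang et al. [17] expand the return in the variables $\rho_t-1$ and truncate by degree, whereas $S_N$ truncates by diameter.

**Tools.** Proposition 2 uses the chord argument of Hoeffding [6]; see Karagulyan [9] for comparisons of chaos sums. It is a multi-affine counterpart of the dominating pairs used in privacy composition [8]. In particular, Ghazi and Issa [5] construct such a pair under joint constraints on the likelihood ratio and total variation.

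The norm $\kappa$ is the classical $K$-functional between $L^1$ and $L^2$. Ma et al. [12] show that a split of this type governs minimax off-policy evaluation in bandits. Part 2 of Theorem 3 and Proposition 3 adapt that idea, together with weight truncation [7], to a difference of values at confidence $1-\alpha$.

Latała [10] proves that combinations of nested products of nonnegative mean-one variables do not cancel in $L^1$. Theorem 2 concerns sliding products, where the amount of cancellation depends on the window length.

## Appendix B. Detailed Proofs

By scaling, we take $\xi=1$. We use the following classical inequalities.

- *Bernstein* [2, Theorem 2.10]. If $Z_1,\dots,Z_G$ are i.i.d. copies of $Z\le u$, where $u>0$, then with probability at least $1-e^{-\ell}$ their mean is at most $\mathbb EZ+\sqrt{2\mathbb E[Z^2]\ell/G}+u\ell/(3G)$.
- *Bonami* [1]. For independent uniform signs and $q\ge2$, $\|\sum_Ac_A\prod_{t\in A}\sigma_t\|_q^2\le\sum_A(q-1)^{|A|}c_A^2$.
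- *Harris* [2, Theorem 2.15]. Two coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.
- *Bretagnolle–Huber.* The two error probabilities of any test between laws $Q_+$ and $Q_-$ sum to at least $\frac12e^{-\mathrm{KL}(Q_+\|Q_-)}$.

### B.1 Proof of Proposition 2 and Auxiliary Lemmas

*Proof of Proposition 2.* Let $\psi$ be convex. Subtracting a supporting line at zero gives a convex function $\psi_0\ge0$ with $\psi_0(0)=0$. On $[-\bar\epsilon,\epsilon]$,

$$
\psi_0(z)\le z_+\,\psi_0(\epsilon)/\epsilon+z_-\,\psi_0(-\bar\epsilon)/\bar\epsilon .
$$

Given $s_t$, the variable $x_t$ has mean zero, and its positive and negative parts have mean at most $\delta$. Hence $\mathbb E[\psi(x_t)\mid s_t]\le\mathbb E_*\psi(x_t)$.

Apply this to the last coordinate of $\Phi$. It replaces $x_T$ by an independent reference variable. Averaging over that variable leaves a separately convex function of $x_1,\dots,x_{T-1}$, so induction proves the first inequality. The second follows in the same way from the chord bound $\mathbb E[\psi(x_t)\mid s_t]\le(\psi(\epsilon)+\psi(-\epsilon))/2$. Finally, $S_N$, $D_N$ and $W_T$ are affine in each coordinate. ∎

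**Lemma B.1.** *Let $X$ take finitely many values, and let $h_u(z)=(|z|-u)_++[z]_u^2/(2u)$. Then*

$$
\kappa(X;n)=\max\{\mathbb E[gX]:|g|\le1,\ \mathbb Eg^2\le1/n\}=\inf_{u>0}\Big\{\mathbb Eh_u(X)+\frac u{2n}\Big\}.
$$

*The maximum is attained by $g=\phi(X)$ for an odd nondecreasing $\phi:\mathbb R\to[-1,1]$.*

*Proof.* Hölder's inequality gives $\mathbb E[gX]\le\kappa(X;n)$ for every feasible $g$. If $\mathbb P(X\ne0)\le1/n$, then $\phi=\operatorname{sign}$ is feasible and gives $\|X\|_1\ge\kappa(X;n)$. Otherwise, by continuity, some $u>0$ satisfies $\mathbb E[X]_u^2=u^2/n$. Then $\phi(z)=[z]_u/u$ is feasible, and

$$
\mathbb E[X\phi(X)]=\|X-[X]_u\|_1+\|[X]_u\|_2/\sqrt n\ge\kappa(X;n).
$$

For the last formula, use $h_u(z)=\min_{z'+z''=z}\{|z'|+z''^2/(2u)\}$ and minimize first over $u$. ∎

The function $h_u$ is convex and 1-Lipschitz. By Proposition 2, the value of $\kappa(W_T-1;n)$ in any admissible instance is therefore at most $d(n)$.

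**Lemma B.2.** *Let $\epsilon\le1$. Let $S$ be the forward-trace sum for responses of length $k$, with any trace horizon; this includes $S=W_k-1$. Let*

$$
0<\theta\le\tfrac12\min\{\epsilon^{-1},(kv)^{-1/2},(kv)^{-1}\},\qquad g=\sin\Big(\theta\sum_{t\le k}x_t\Big).
$$

*Then $\mathbb E_*g=0$, $\mathbb E_*g^2\le\theta^2kv$ and $\mathbb E_*[gS]\ge\theta kv/2$. The largest allowed $\theta$ gives*

$$
\mathbb E_*[gS]\ge\tfrac14\min\{2k\delta,\sqrt{kv},1\}. \tag{3}
$$

*Proof.* Here $x_t$ is symmetric and $v=2\epsilon\delta$. The first two claims follow from symmetry and $|\sin z|\le|z|$.

Put $c=\mathbb E_*\cos(\theta x_t)$ and $s=\mathbb E_*[x_t\sin(\theta x_t)]$. Since $c\ge1-\theta^2v/2$, we have $c\ge c^k\ge7/8$. Since $|\theta x_t|\le1/2$, we have $0.95\,\theta v\le s\le\theta v$. By symmetry, $\mathbb E_*e^{i\theta x_t}=c$ and $\mathbb E_*[x_te^{i\theta x_t}]=is$. For $A\subseteq[1,k]\setminus\{t\}$, independence gives

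$$
\mathbb E_*[g\,x_tW_A]=s\,c^{\,k-1-|A|}\operatorname{Re}\big((c+is)^{|A|}\big).
$$

The complex power has modulus at least $c^{|A|}$ and argument between $0$ and $ks/c\le4/7$. The right side is thus at least $0.95\cdot\frac78\cos(4/7)\,\theta v\ge\theta v/2$. Summing over the $k$ terms of $S$ proves the claim. ∎

**Lemma B.3.** *Let $N<T$. There are an admissible instance and intervals $I,J$ with $\min J-\max I\ge N$ for which the following hold. The surrogate is $\mathcal L^{(N)}=0$, while $\Delta=\gamma$ for some $\gamma\ge\beta/64$. If $\pi^A$ follows $\pi$ at positions in $A$ and $\mu$ elsewhere, then*

$$
\mathcal J(\pi^\emptyset)=\mathcal J(\pi^I)=\mathcal J(\pi^J)=0,\qquad\mathcal J(\pi^{I\cup J})=\gamma .
$$

*In particular, $b_N\ge\beta/64$.*

*Proof.* First let $\epsilon\le1$ and use the reference pair. Set $k=\lceil M/2\rceil$, $I=[1,k]$ and $J=[T-k+1,T]$. Then $\min J-\max I=T-2k+1\ge N$. Let $R=g_Ig_J$, where $g_I$ and $g_J$ are the test functions in (3) on the two intervals.

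Each monomial of $S_N$ misses $I$ or $J$, and both test functions are centered. Hence $\mathcal L^{(N)}=0$. Centering also gives the three zero values of $\mathcal J$. By independence and (3),

$$
\Delta=\mathcal J(\pi^{I\cup J})=\big(\mathbb E_*[g_I(W_I-1)]\big)^2\ge\beta/16 .
$$

If $\epsilon>1$, use this construction with parameters $1$ and $\delta'=\min\{\delta,1/2\}\ge\delta/2$. It is admissible, and $\min\{1,M^2\delta'^2,M\delta'\}=\min\{1,M^2\delta'^2\}\ge\beta/4$. Finally, $\gamma\le\mathbb E|D_N|\le b_N$ by Proposition 2. ∎

### B.2 Proof of Theorem 1

Proposition 2 gives $|\Delta-\mathcal L^{(N)}|\le\mathbb E|D_N|\le b_N$. Since $b_T=0$, we assume $M\ge1$ in Steps 1 and 2, where we work with the reference pair.

**Step 1: Bias for small $m$.** The sum for $D_N$ in (1) has $M(M+1)/2$ terms, each with $L^1$ norm $4\delta^2$. This gives the first bound in (2).

If $N>M$, every term has $s\le M$ and $t>N$, so it contains the factor $W_{[M+1,N]}$. This factor is nonnegative, has mean one, and is independent of the remaining variables. Deleting it preserves the $L^1$ norm and leaves the remainder for length $2M$ and horizon $M$. We may thus assume $T\le2M$ in this step.

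Distinct terms contain distinct monomials, so they are orthogonal. Each has second moment $v^2(1+v)^{t-s-1}\le v^2e^{2m}$. This proves the third bound in (2). It also gives $b_N\le me^m\le4m$ when $m\le4/3$.

**Step 2: Bias for large $m$.** By (1),

$$
D_N=W_T-W_N-U,\qquad U=\sum_{t=N+1}^Tx_tW_{[t-N+1,t-1]} .
$$

Hence $b_N\le2+\mathbb E_*|U|$. Partition $[N+1,T]$ into at most $k=\lceil m\rceil$ intervals $J$ of length at most $\lceil M/k\rceil$. Each satisfies $(|J|-1)v\le1$.

For $J=[a,b]$, every window $[t-N+1,t-1]$ with $t\in J$ contains the possibly empty interval $J^\circ=[b-N+1,a-1]$. It has at most $|J|-1$ other positions. The part of $U$ indexed by $J$ therefore factors as $W_{J^\circ}Y_J$. Here $Y_J$ is independent of the ratios in $J^\circ$ and has mean zero given the tokens before $a$. By orthogonality of its terms,

$$
\mathbb E_*Y_J^2\le|J|v(1+v)^{|J|-1}\le e|J|v .
$$

Take any decomposition $W_N=X'+X''$. Take conditional expectations given the first $|J^\circ|$ ratios, and shift indices. This gives $W_{J^\circ}=X'_J+X''_J$, where both parts depend only on the ratios in $J^\circ$, and where $\|X_J'\|_1\le\|X'\|_1$ and $\|X_J''\|_2\le\|X''\|_2$. The variables $X_J''Y_J$ are martingale differences. Thus

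$$
\mathbb E_*|U|\le\|X'\|_1\sum_J\sqrt{e|J|v}+\|X''\|_2\sqrt{em}\le\sqrt{ekm}\,\Big(\|X'\|_1+\frac{\|X''\|_2}{\sqrt m}\Big).
$$

Taking the infimum yields

$$
b_N\le2+\sqrt{em(m+1)}\;\kappa(W_N;m). \tag{4}
$$

Since $\kappa(W_N;m)\le\|W_N\|_1=1$, the right side is at most $4m$ when $m\ge4/3$. This completes the proof of (2).

**Step 3: Empirical concentration.** Return to an arbitrary admissible instance. Note that $V_N(w)=\sum_Aw^{|A|}$, summed over the monomials of $S_N$. Proposition 2, together with orthogonality and Bonami's inequality, gives

$$
\mathbb ES_N^2\le\mathbb E_*S_N^2=V_N(v),\qquad\|S_N\|_q^2\le V_N(q\epsilon^2). \tag{5}
$$

We truncate in the manner of Fuk and Nagaev [4]. Let $u=e\sqrt{V_N(q\epsilon^2)}$ and $Z=\min\{RS_N,u\}$. Markov's inequality gives $\mathbb P(|S_N|>u)\le e^{-q}\le\alpha/(2G)$. So, with probability at least $1-\alpha/2$, the sample mean of $Z$ equals $\widehat{\mathcal L}^{(N)}$.

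Also $\mathbb EZ\le\mathcal L^{(N)}$ and $\mathbb EZ^2\le V_N(v)$. Bernstein's inequality and a union bound show that, with probability at least $1-\alpha$,

$$
\widehat{\mathcal L}^{(N)}\le\mathcal L^{(N)}+\sqrt{2V_N(v)\ell/G}+u\ell/(3G).
$$

Since $e<3$, the theorem follows. ∎

### B.3 Proof of Theorem 2

All expectations in this subsection are under the reference pair. The reward $R=-\operatorname{sign}(D_N)$ attains the bias bound $b_N$. The reward $R\equiv1$ attains the variance bound implied by (5), because $\mathbb ES_N=0$.

Now let $\epsilon\le1$, so that $v=2\epsilon\delta\le1$. For $m\le1$, the claim follows from (2) and Lemma B.3.

**Step 1: Reductions for $m\ge1$.** The constant test function in Lemma B.1 gives $\kappa(W_N;m)\ge m^{-1/2}$. Thus (4) implies $b_N\lesssim m\kappa(W_N;m)$.

From $\sqrt{1+\epsilon}+\sqrt{1-\epsilon}\le2-\epsilon^2/4$ we get $\mathbb E\sqrt{\rho_t}\le1-v/8$. Consequently,

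$$
\mathbb P(W_k>1)+\mathbb E[W_k\mathbf 1\{W_k\le1\}]=\mathbb E\min\{W_k,1\}\le\mathbb E\sqrt{W_k}\le e^{-kv/8}. \tag{6}
$$

If $Nv\le1$, then $\kappa(W_N;m)\le\|W_N\|_2/\sqrt m\le\sqrt{e/m}$. If $Nv\ge8\log(2m)$, then (6) shows that the test function $\mathbf 1\{W_N>1\}$ is feasible and gives $\kappa(W_N;m)\ge1/2$. The two special cases therefore follow from the general formula.

It remains to prove the lower bound. Since $m\ge1$ implies $\beta\ge1/4$, Lemma B.3 gives $b_N\ge1/256$. This settles $1\le m\le100$. It also gives $\mathbb E|S_N|\le b_N+2\lesssim b_N$. It is thus enough to show that

$$
\mathbb E|S_N|\gtrsim m\,\kappa(W_N;m)\qquad\text{for }m\ge100. \tag{7}
$$

Let $L=\lceil9/v\rceil$, so that $9\le Lv\le10$. Define blocks $I_j=[(j-1)L+1,jL]$ for $1\le j\le\lfloor T/L\rfloor$.

**Step 2: Short windows, $N<L$.** Take the conditional expectation of $S_N$ given the odd blocks. This sets every other $x_t$ to zero. No monomial meets two odd blocks, so the result is a sum of $p\gtrsim m$ independent centered variables $X_j$. Each is a forward-trace sum for length $L$, and (3) gives $\mathbb E|X_j|\ge1/4$. By Jensen's inequality, symmetrization and Khintchine's inequality,

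$$
\mathbb E|S_N|\ge\mathbb E\Big|\sum_jX_j\Big|\ge\frac12\mathbb E\Big|\sum_j\sigma_j|X_j|\Big|\ge\frac18\mathbb E\Big|\sum_j\sigma_j\Big|\gtrsim\sqrt m .
$$

Since $\kappa(W_N;m)\le\|W_N\|_2/\sqrt m\le e^5/\sqrt m$, this proves (7).

**Step 3: Long windows, $N\ge L$.** We will construct a bounded test function that correlates with many windows at once. Put $r=\lfloor N/L\rfloor-1\ge0$ and $\omega_j=W_{I_j}$. Let $\mathcal M$ be the set of multiples of three in $[r+3,\lfloor T/L\rfloor]$. This range contains between $M/L-2$ and $M/L$ integers, so

$$
m/60\le|\mathcal M|\le m .
$$

For $j\in\mathcal M$, set $a_j=j-r$ and $C_j=\omega_{a_j}\omega_{a_j+1}\cdots\omega_{j-1}$, which has the law of $W_{rL}$. Because $(r+1)L\le N<(r+2)L$, every $t\in I_j$ satisfies

$$
W_{[t-N+1,t-1]}=\Lambda_t\,C_j\,H_t. \tag{8}
$$

Here $\Lambda_t$ is a product of ratios from blocks $a_j-2$ and $a_j-1$, and $H_t=W_{[(j-1)L+1,t-1]}$.

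Let $\kappa'=\kappa(W_{rL};m)$. The variable $W_N$ is $W_{rL}$ times an independent product of fewer than $2L$ ratios. That product has $L^1$ norm one and $L^2$ norm at most $e^{10}$. Multiplying a decomposition of $W_{rL}$ by it gives

$$
\kappa(W_N;m)\le e^{10}\kappa'. \tag{9}
$$

By Lemma B.1, there is a nondecreasing $\phi:[0,\infty)\to[0,1]$ with $\mathbb E\phi(C_j)^2\le1/m$ and $\mathbb E[C_j\phi(C_j)]=\kappa'$.

**Step 4: Separating overlapping windows.** In the next display, $i$ ranges over integers congruent to $a_j$ modulo three. Define

$$
\begin{aligned}
E_j^+&=\{\omega_{a_j}\omega_{a_j+3}\cdots\omega_i>1\ \text{ for all }a_j\le i<j\},\\
E_j^-&=\{\omega_i\omega_{i+3}\cdots\omega_{a_j-3}\le1\ \text{ for all }1\le i\le a_j-3\}.
\end{aligned}
$$

These events have three properties.

(a) *If $k\in\mathcal M$ and $a_j-2\le k<j$, then $E_k^+\cap E_j^-=\emptyset$.* Indeed, $a_k\equiv a_j\pmod3$ and $a_k\le a_j-3<k$. The product $\omega_{a_k}\omega_{a_k+3}\cdots\omega_{a_j-3}$ exceeds one on $E_k^+$ and is at most one on $E_j^-$.

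(b) *$\mathbb P(E_j^-)\ge1/2$.* By (6) and $e^{-9/8}<1/3$, a product of $n$ block ratios exceeds one with probability at most $3^{-n}$. Sum over $n\ge1$.

(c) *$\mathbb E[C_j\phi(C_j)\mathbf 1_{E_j^+}]\ge\kappa'/2$.* Let $\mathbb Q$ have density $C_j$. The block ratios remain independent under $\mathbb Q$. By (6), a product of $n$ of the factors of $C_j$ is at most one with $\mathbb Q$-probability at most $3^{-n}$. Hence $\mathbb Q(E_j^+)\ge1/2$. Both $\phi(C_j)$ and $\mathbf 1_{E_j^+}$ are nondecreasing in the block ratios, so Harris's inequality under $\mathbb Q$ gives the claim.

**Step 5: The test function.** For $j\in\mathcal M$, let

$$
f_j=\mathbf 1\{\omega_j>1\}-\mathbb P(\omega_j>1),\qquad g_j=f_j\,\phi(C_j)\,\mathbf 1_{E_j^+\cap E_j^-},
$$

and let $g_j=0$ for other $j$. These are martingale differences for the block filtration, with $|g_j|\le1$ and $\sum_j\mathbb Eg_j^2\le|\mathcal M|/m\le1$.

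Let $O_j$ be the event that $|\sum_{i\le k}g_i|\le2$ for all $k<j$. Doob's maximal inequality gives $\mathbb P(O_j)\ge3/4$. The stopped sum $g=\sum_jg_j\mathbf 1_{O_j}$ satisfies $|g|\le3$.

On $E_j^-$, property (a) gives $g_k=0$ for $a_j-2\le k<j$. Therefore

$$
O_j\cap E_j^-=O_{a_j-2}\cap E_j^- .
$$

This event depends only on blocks up to $a_j-3$. By (b), its probability is at least $1/4$.

By (1), $S_N$ is also a sum of martingale differences, so only matching blocks contribute to $\mathbb E[gS_N]$. Substituting (8) gives

$$
\mathbb E[gS_N]=\sum_{j\in\mathcal M}\sum_{t\in I_j}\mathbb P(O_j\cap E_j^-)\cdot\mathbb E\Lambda_t\cdot\mathbb E[C_j\phi(C_j)\mathbf 1_{E_j^+}]\cdot\mathbb E[x_tH_tf_j].
$$

The factorization holds because the four factors involve disjoint sets of blocks. Now $\mathbb E\Lambda_t=1$ and $\sum_{t\in I_j}x_tH_t=\omega_j-1$. By (6),

$$
\mathbb E[(\omega_j-1)f_j]=1-\mathbb E\min\{\omega_j,1\}\ge2/3 .
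$$

Combining these estimates,

$$
3\,\mathbb E|S_N|\ge\mathbb E[gS_N]\ge\frac m{60}\cdot\frac14\cdot\frac{\kappa'}2\cdot\frac23 .
$$

Together with (9), this proves (7) and the theorem. ∎

### B.4 Proof of Theorem 3

**Step 1: Local estimators.** Take the four target policies $\pi^A$ of Lemma B.3, for $A\in\{\emptyset,I,J,I\cup J\}$. All are admissible and share $\mu$ and $R$, so they can be evaluated on the same sample. Write $F^A$ for the estimate and $\Delta^A$ for the target.

No window of $N$ positions meets both $I$ and $J$. Hence $F^{I\cup J}-F^I-F^J+F^\emptyset=0$ on every sample. The same combination of the $\Delta^A$ equals $\gamma$. Thus, on every sample, some $A$ has $|F^A-\Delta^A|\ge\gamma/4\ge\beta/256$. For at least one $A$, this happens with probability at least $1/4$.

**Step 2: Arbitrary estimators.** Put $n=G/\ell$. By Lemma B.1, choose $g$ with $|g|\le1$, $\mathbb E_*g^2\le1/n$ and $\mathbb E_*[g(W_T-1)]=d(n)$. Enlarge the reference vocabulary by attaching to each token an independent label, uniform on $\{1,\dots,K\}$ under both policies. The ratios are unchanged.

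Consider two priors on reward functions. Under prior $\pm$, the values $R(y)\in\{-1,1\}$ are independent across responses, with means $\pm g(y)/4$. Then $\Delta$ has prior mean $\pm d(n)/4$. Its prior variance is at most $\sum_y\mu(y)^2(W_T(y)-1)^2$, which tends to zero as $K\to\infty$.

The probability that two sampled responses coincide also tends to zero. The law of the data is therefore within $o(1)$ in total variation of $Q_\pm^{\otimes G}$, where $Q_\pm$ draws $y\sim\mu$ and then a fresh sign with mean $\pm g(y)/4$. We have

$$
\mathrm{KL}(Q_+\|Q_-)=\mathbb E_*\Big[\frac g4\log\frac{4+g}{4-g}\Big]\le\frac{\log(5/3)}4\,\mathbb E_*g^2\le\frac{\ell}{7G}.
$$

By the Bretagnolle–Huber inequality, every test between the priors has total error at least $\frac12(\alpha/2)^{1/7}-o(1)$. For $\alpha\le1/16$ we have $\frac12(\alpha/2)^{1/7}>4\alpha$.

Suppose $\mathbb P(|F-\Delta|>p)\le2\alpha$ held on every instance, with $p<d(n)/4$. Then the sign of $F$ would be a test with total error at most $4\alpha+o(1)$. This is a contradiction for large $K$.

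**Step 3: Lower bounds for the forward trace.** Lemma B.3 and (2) give $\beta/64\le\min\{1,b_N\}\le8\beta$.

Replacing $R$ by $-R$ changes the sign of $\widehat{\mathcal L}^{(N)}-\Delta$. Any valid penalty $p$ therefore satisfies $\mathbb P(|\widehat{\mathcal L}^{(N)}-\Delta|>p)\le2\alpha<1/4$ on every instance. Steps 1 and 2 now give the lower bound on $P_N$.

Jensen's inequality and Theorem 2 give $\mathcal E_N\ge b_N$. Step 2 with $\alpha=1/16$ gives $\mathcal E_N\ge d(G/\log32)/32\ge d(G)/32$.

**Step 4: Upper bounds.** In any admissible instance, $\mathbb E|\widehat{\mathcal L}^{(N)}-\widehat{\mathcal L}^{(T)}|\le\mathbb E|D_N|\le b_N$. For any decomposition $W_T-1=X'+X''$,

$$
\mathbb E|\widehat{\mathcal L}^{(T)}-\Delta|\le2\|X'\|_1+\|X''\|_2/\sqrt G .
$$

By the remark after Lemma B.1, the infimum of the right side is at most $2d(G)$. Hence $\mathcal E_N\le b_N+2d(G)$, and Markov's inequality gives the upper bound on $P_N$. The first estimate of this step also gives $\mathcal E_T\le\mathcal E_N+b_N\le2\mathcal E_N$. ∎

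### B.5 Proof of Corollary 1

The assumptions imply $\epsilon\le1$, $V_N(v)\le eTv$ and $V_N(q\epsilon^2)\le eTq\epsilon^2$. Since $q\epsilon\ell/G\le\delta$, both sampling terms in Theorem 1 are $O(\sqrt{T\epsilon\delta\ell/G})$. With (2), this proves the upper bound.

For the lower bound, put $n=G/\ell\ge\epsilon/\delta\ge2$. Then $nTv\ge2\epsilon^2$. Since also $Tv\le1$, Lemma B.2 applies with $k=T$ and $\theta=\frac12(nTv)^{-1/2}$. Its test function satisfies $\mathbb E_*g^2\le1/n$, so $d(n)\ge\frac14\sqrt{Tv/n}$. Finally, $\beta=\min\{M^2\delta^2,M\epsilon\delta\}$ because $M\epsilon\delta\le1$. Theorem 3 completes the proof. ∎

### B.6 Proof of Proposition 3

Let $n=G/\ell$. Since $d(n)>0$, Lemma B.1 provides $u>0$ with

$$
\mathbb E_*h_u(W_T-1)+\frac u{2n}\le\frac98\,d(n).
$$

The bias of $\widetilde{\mathcal L}^{(N)}$ is at most $b_N+\mathbb E(|S_N|-u)_+$ in absolute value. Apply Bernstein's inequality to both signs. With probability at least $1-\alpha$, the deviation of $\widetilde{\mathcal L}^{(N)}$ from its mean is at most

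$$
\sqrt{\frac{2\,\mathbb E[S_N]_u^2}{n}}+\frac u{3n}\le\frac{\mathbb E[S_N]_u^2}{2u}+\frac{4u}{3n}.
$$

The total error is then at most $b_N+\mathbb Eh_u(S_N)+4u/(3n)$. Because $h_u$ is 1-Lipschitz and convex, Proposition 2 gives $\mathbb Eh_u(S_N)\le b_N+\mathbb E_*h_u(W_T-1)$. Therefore

$$
|\widetilde{\mathcal L}^{(N)}-\Delta|\le2b_N+\frac83\Big(\mathbb E_*h_u(W_T-1)+\frac u{2n}\Big)\le2b_N+3d(n).\qquad∎
$$
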